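# LSH Forest with Pivots: A Proof by Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni, Razenshteyn and Shekel Nosatzki [ARS17] proved that random tries, with a few pivot points stored at every node, solve the approximate near neighbor problem in the Hamming space with exponent $\rho\approx 1/(c\ln 4)$. This is below the barrier of $1/c$ for data-oblivious hashing. Their proof rests on a nonlinear optimization problem, solved by Lagrange multipliers and a case analysis.

We give a short, self-contained proof of their theorem, for the same rule of choosing pivots near the mean. Consider the coordinatewise distances between the near neighbor and the mean of a node. The far points make the sum of these distances large, and the pivots make the sum of their squares large. One tangent line turns the two bounds into the constant $\ln 4$.

## 1 Introduction

**Near neighbors and hashing.** In the $(c,r)$-approximate near neighbor problem (ANN), we preprocess a set $P\subseteq\{0,1\}^d$ of $n$ points. A query comes with the promise that some data point is within distance $r$ of it, and we must find one within distance $cr$. Locality-Sensitive Hashing (LSH) by random coordinates does this with about $n^{\rho}$ hash tables, where $\rho=1/c$ [IM98, HIM12]. Hash families that ignore the dataset cannot do essentially better [OWZ14]. Data-dependent ones reach $\rho=1/(2c-1)+o(1)$, but the constructions are intricate [AINR14, AR15].

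**LSH Forest.** The LSH Forest of Bawa, Condie and Ganesan [BCG05] splits the dataset by random coordinates until every point is alone. Andoni, Razenshteyn and Shekel Nosatzki [ARS17] found that a small addition takes it below $1/c$. Each node keeps $k$ well-separated points near the mean of its part of the dataset, called *pivots*, and the query is compared with every pivot on its path.

### 1.1 Our results

We give a new proof of the main theorem of [ARS17]. The formal statement is Theorem 4.1.

**Theorem 1.1 (informal; [ARS17]).** *An LSH Forest with $k$ pivots per node solves $(c,r)$-ANN in the Hamming space using $O(n^\rho)$ trees, where*
$$\rho\le\frac1{\ln 4}\cdot\frac1c\cdot\left(1+O\left(\frac1k\right)\right)+O\left(\frac1{c^2}\right).$$

**Discussion of the theorem statement.** We obtain the same space and worst-case query time as [ARS17]. As there, the pivots near the mean suffice when the query has only one acceptable answer, and the general problem also uses uniformly random pivots. That extension is sketched in [ARS17] with $\Theta(\log n)$ random pivots per node. We prove it in full with $k$ of them. We do not optimize the constant hidden in $O(1/k)$; a smaller one is stated in [ARS17, Lemma 4.3].

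**Discussion of the proof.** Let $w_i$ be the fraction of the points of a node that differ from the near neighbor in coordinate $i$. Both proofs need a lower bound on $\sum_i\ln\frac1{1-w_i}$.

In [ARS17], the pivots are encoded as a set system, which leads to a constrained optimization problem with two variables per coordinate (Lemmas 4.1 and 4.2 and Appendix A there). One Lagrangian reduces it to two types of coordinates, a second pushes the optimum to the boundary, and the boundary cases are then examined.

We avoid this optimization altogether. On the cube, sorting by $\ell_1$ distance from the mean is the same as sorting by $\ell_2$ distance. The pivots and the near neighbor are therefore well-separated points in a Euclidean ball of radius $\|w\|_2$, which bounds $\sum_i w_i^2$ from below. It remains only to bound $\ln\frac1{1-w}$ from below by a quadratic.

### 1.2 Related work

The algorithm is due to [ARS17]. So are the induction on the tree and the insight that unsuccessful pivots force the weights $w_i$ to concentrate. Our Lemma 3.1 is a linearized form of their Lemma 3.1, and a similar induction appears in [AR15].

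The packing computation in our Lemma 4.1 is classical. It is the one behind Rankin's simplex bound [Ran55] and the geometric proofs of the Johnson bound (see [GS01]). It is also a Euclidean counterpart of the double counting in [ARS17, Lemma 4.2].

Andoni and Beaglehole [AB22] study forests in which the distribution of the splitting coordinate is optimized, with a worst-case exponent of about $1/c$. They already use a fixed number of random points per node to handle nodes with many acceptable answers. We know of no earlier proof of Theorem 1.1 other than the original one.

## 2 Preliminaries

**Definition 2.1.** Let $r>0$ and $c>1$. Given a query $q$, call a point $p$ *close* if $\|p-q\|_1\le cr$, and *far* otherwise. A randomized data structure for $P$ solves *$(c,r)$-ANN* if it returns a close point of $P$ with probability at least $0.9$ for each fixed $q\in\{0,1\}^d$ that has a *near neighbor* $p^*\in P$ with $\|p^*-q\|_1\le r$. In *$(c,r)$-Gap ANN*, this is required only when $p^*$ is the sole close point of $P$.

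Throughout the analysis, $q$ and $p^*$ are fixed. Put $D=\{i\in[d]:q_i=p^*_i\}$, so at most $r$ coordinates lie outside $D$. For a set $S$ with $p^*\in S\subseteq P$, let $\mu\in[0,1]^d$ be its mean, and define
$$w_i=|p_i^*-\mu_i|=\frac{|\{p\in S:p_i\ne p_i^*\}|}{|S|}\in[0,1),\qquad L(S)=\sum_{i\in D}\ln\frac1{1-w_i}.$$

## 3 LSH Forest with arbitrary pivots

The forest consists of independent trees, each built by calling BuildTree$(P,[d])$. A query is run on all of them.

> **Algorithm 1: one tree** [BCG05, ARS17]
>
> BuildTree$(S,I)$
> 1. Create a node and store in it the pivots of $S$, a possibly random subset of $S$. If $|S|=1$, stop.
> 2. (Optional.) Delete from $I$ the coordinates on which $S$ is constant.
> 3. Draw $i\in I$ uniformly at random and store it.
> 4. For each nonempty set $S_z=\{p\in S:p_i=z\}$, $z\in\{0,1\}$, attach BuildTree$(S_z,I\setminus\{i\})$ as child $z$.
>
> Query$(q)$, starting at the root
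> 1. If the current node has a close pivot, return it.
> 2. Otherwise continue at child $q_i$, where $i$ is the stored coordinate. If there is no such child, fail.

In every call the points of $S$ agree outside $I$. In particular, $I$ is nonempty whenever $|S|\ge2$.

The optional step saves space, and the analysis holds with or without it. Without it, a fixed query meets the coordinates in uniformly random order. Its success probability is then the same as in a trie built from one random permutation, or from independent draws with repeats skipped.

**Lemma 3.1.** *Let $\rho>0$. Suppose that every $S$ with $p^*\in S\subseteq P$ satisfies at least one of the following:*

* *(a) with probability at least $1/2$, some pivot of $S$ is close;*
* *(b) $L(S)\ge r/\rho$.*

*Then one tree returns a close point with probability at least $\frac12n^{-\rho}$.*

*Proof.* We show by induction on $|I|$ that, if $p^*\in S$ and the points of $S$ agree outside $I$, then the query succeeds on BuildTree$(S,I)$ with probability at least $\frac12|S|^{-\rho}$.

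This is immediate under (a). That case includes the base $I=\emptyset$, where $S=\{p^*\}$ and $L(S)=0$.

Under (b) we have $|S|\ge2$, so the node is split. Let $I$ be the set used in step 3. If the chosen coordinate $i$ lies in $D$, then the child corresponding to $q$ contains $p^*$ and has $(1-w_i)|S|$ points. By induction, the success probability is at least
$$\frac12|S|^{-\rho}\cdot\frac1{|I|}\sum_{i\in I\cap D}(1-w_i)^{-\rho}.$$
Since $e^x\ge1+x$, and $w_i=0$ outside $I$,
$$\sum_{i\in I\cap D}(1-w_i)^{-\rho}\ \ge\ |I\cap D|+\rho L(S)\ \ge\ (|I|-r)+r\ =\ |I|.\qquad\blacksquare$$

## 4 LSH Forest with pivots near the mean

The greedy and random pivots in the next statement are defined in Section 4.1.

**Theorem 4.1.** *Let $r>0$ and $c\ge2$, and let $k\ge1$ be an integer. There is an exponent*
$$\rho\le\frac1{\ln4}\cdot\frac1c\cdot\left(1+\frac1k\right)+\frac{16}{c^2}$$
*such that, for every $P\subseteq\{0,1\}^d$ of size $n$, a forest of $\lceil5n^\rho\rceil$ trees has the following properties:*

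* *With the $k$ greedy pivots, it solves $(c,r)$-Gap ANN.*
* *With $k$ random pivots added, it solves $(c,r)$-ANN.*
* *The worst-case query time is $O(kn^\rho d^2)$.*
* *The space is $O(kn^{1+\rho}d+nd)$, or $O(kn^{1+\rho}+nd)$ with the optional step.*

For a fixed total budget of $k\ge2$ pivots, take $\lfloor k/2\rfloor$ of each kind. This gives Theorem 4.1 of [ARS17] as stated there. Further pivots can only increase the success probability.

### 4.1 Construction

> **Algorithm 2: the greedy pivots of $S$** [ARS17]
>
> 1. Scan $S$ in order of nondecreasing $\ell_1$ distance from its mean $\mu$, breaking ties in any fixed way.
> 2. Accept a point if its $\ell_1$ distance from every previously accepted point is at least $(c-1)r$.
> 3. Stop when $k$ points have been accepted or $S$ is exhausted.

The *random pivots* of $S$ are $k$ independent uniform samples from $S$. We set
$$\theta=\frac k{k+1},\qquad\lambda=\theta(c-1),\qquad\frac1\rho=\max\{\lambda,\ (\lambda-1)\ln4\}.\tag{4.1}$$

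#### 4.1.1 Intuition

At a node where the pivots are unlikely to answer the query, we will find that $\sum_i w_i\ge\lambda r$ and $\sum_i w_i^2\ge\lambda r/2$. Both bounds are tight when $w$ has $2\lambda r$ entries equal to $1/2$ and the rest are zero, as for a random dataset in dimension $2\lambda r$. For that vector, $\sum_i\ln\frac1{1-w_i}=\lambda r\ln4$. So we look for a lower bound on $\ln\frac1{1-w}$ that is a positive combination of $w$ and $w^2$ and is exact at $w=1/2$.

### 4.2 Analysis

**Lemma 4.1.** *Let $p^*\in S\subseteq P$, and suppose that all greedy pivots of $S$ are far. Then there are exactly $k$ of them, and $\sum_{i\in[d]}w_i^2\ge\lambda r/2$.*

*Proof.* Every greedy pivot is at distance more than $(c-1)r$ from $p^*$. Had the scan reached $p^*$, it would therefore have accepted $p^*$, which is close. So the scan stopped before $p^*$, with $k$ pivots $p^1,\dots,p^k$. Put $p^0=p^*$. The points $p^0,\dots,p^k$ have pairwise $\ell_1$ distances at least $(c-1)r$, and none is farther from $\mu$ in $\ell_1$ than $p^*$ is.

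For every $p\in\{0,1\}^d$, checking $p_i=0$ and $p_i=1$ gives
$$\|p-\mu\|_1=\|p-\mu\|_2^2+\sum_i\mu_i(1-\mu_i).$$
The last sum does not depend on $p$. Hence the vectors $x_j=p^j-\mu$ satisfy $\|x_j\|_2\le\|x_0\|_2=\|w\|_2$. Also $\|x_j-x_l\|_2^2=\|p^j-p^l\|_1$, so
$$\binom{k+1}2(c-1)r\ \le\ \sum_{j<l}\|x_j-x_l\|_2^2\ =\ (k+1)\sum_j\|x_j\|_2^2-\Big\|\sum_jx_j\Big\|_2^2\ \le\ (k+1)^2\|w\|_2^2.$$
Divide by $(k+1)^2$. $\blacksquare$

**Lemma 4.2.** *In the setting of Lemma 4.1, suppose also that at least $\theta|S|$ points of $S$ are far. Then $L(S)\ge r/\rho$.*

*Proof.* A far point differs from $q$ in more than $(c-1)r$ coordinates of $D$, and it differs from $p^*$ in the same ones. Averaging over $S$ gives the first bound below. The second is Lemma 4.1 with at most $r$ terms removed, each at most $1$:
$$\sum_{i\in D}w_i\ge\lambda r,\qquad\sum_{i\in D}w_i^2\ge\frac{\lambda r}2-r.\tag{4.2}$$

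The function
$$g(x)=\frac1x\ln\frac1{1-x}=1+\frac x2+\frac{x^2}3+\cdots$$
is convex on $[0,1)$, since its coefficients are positive. It therefore lies above its tangent $a+bx$ at $x=1/2$, where
$$a+\frac b2=g(1/2)=\ln4,\qquad b=g'(1/2)=4-2\ln4.$$
As $b=1.22\ldots$ and $\ln4=1.38\ldots$, we have $a>0$ and $0<b<\ln4$. By (4.2),
$$L(S)=\sum_{i\in D}w_i\,g(w_i)\ \ge\ a\sum_{i\in D}w_i+b\sum_{i\in D}w_i^2\ \ge\ \lambda r\ln4-br\ \ge\ (\lambda-1)r\ln4.$$
Since $g\ge1$, we also have $L(S)\ge\lambda r$. By (4.1), these two bounds give the claim. $\blacksquare$

*Proof of Theorem 4.1.* We check the hypothesis of Lemma 3.1. Let $p^*\in S\subseteq P$. If some greedy pivot is close, then (a) holds. Suppose that all of them are far.

* If at least $\theta|S|$ points are far, then (b) holds by Lemma 4.2. For Gap ANN this is always the case, since $S$ has one close point and, by Lemma 4.1, at least $k$ far ones.
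* Otherwise, the $k$ random pivots are all far with probability at most $\theta^k=(1+1/k)^{-k}\le1/2$, so (a) holds.

Thus each tree succeeds with probability at least $\frac12n^{-\rho}$, and all $\lceil5n^\rho\rceil$ trees fail with probability at most $e^{-5/2}<0.1$.

Next we bound the exponent. Since $1/2\le\theta<1$ and $c\ge2$, we have $\lambda\ge c/4$ and $\lambda-1\ge\theta c-2$. So (4.1) gives $\rho\le4/c$ and $\rho(\theta c-2)\le1/\ln4$. Therefore
$$\rho\le\frac1{\theta c\ln4}+\frac{2\rho}{\theta c}\le\frac{1+1/k}{c\ln4}+\frac{16}{c^2}.$$

Finally, a tree has at most $d+1$ levels. A query computes at most $2k$ distances per level, each in time $O(d)$. Each level has at most $n$ nodes, and each node takes $O(k)$ words when pivots are stored as pointers into a single copy of $P$. With the optional step, every internal node has two children, so a tree has fewer than $2n$ nodes. Multiplying by the number of trees, and adding $O(nd)$ space for $P$, gives the stated bounds. $\blacksquare$
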